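# The Remez Exchange Algorithms Can Take Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchange methods solve semi-infinite programs by adding violated constraints to a small working set and deleting inactive ones. Their prototypes are the two algorithms of Remez (1934) for best uniform approximation by polynomials of degree $n$. Both converge without any curvature assumption and are fast in practice. We prove that neither has an iteration bound polynomial in $n$ and $\log(1/\varepsilon)$. For each, we construct a spline on $[-1,1]$, with $O(n)$ pieces and rational data of polynomial bit length, on which it needs $2^{\Omega(n)}$ iterations to reach relative accuracy $\varepsilon=2^{-\mathrm{poly}(n)}$. This includes the multiple exchange algorithm, which moves every reference point to the highest peak of its lobe. On a union of $O(n)$ points and intervals, that algorithm needs $2^{\Omega(n)}$ iterations even to come within one percent of the optimal error. The single exchange bound transfers to exchange policy optimization for semi-infinite safe reinforcement learning.

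## 1. Introduction

A semi-infinite program (SIP) imposes one constraint for each point of a continuum. An exchange method solves a subproblem with a few constraints, adds one that the solution violates, and deletes those with zero multipliers. Zhang, Yang, Wang, Zhang and Li (2025) use this rule for safe reinforcement learning (RL) under the name exchange policy optimization (EPO). They bound its iterations by $O(\mu^{-1}\eta^{-2})$, where $\eta$ is the violation tolerance and $\mu>0$ bounds the Hessian of the Lagrangian from below. For linear problems, including tabular safe RL in occupancy variables, this Hessian vanishes. It is therefore natural to ask how fast the exchange rule is without help from curvature.

For arbitrary linear constraints, the examples of Klee and Minty (1972) leave little hope. However, the constraints of an SIP usually vary regularly with their index. The best behaved case is uniform polynomial approximation, where the constraint matrix is of Vandermonde type, the subproblem solutions are unique, and the multipliers of the retained constraints are positive. Here EPO with the most violated index is the single exchange algorithm of Remez. His multiple exchange algorithm, which updates the whole working set at once, is the standard tool for minimax approximation and digital filter design.

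To our knowledge, it has been open whether either algorithm needs only polynomially many iterations in the degree $n$ and the number of correct digits. We show that neither does. Our contributions are as follows.

- **Multiple exchange is exponential.** On $[-1,1]$, it can need $2^{\lfloor n/12\rfloor}$ iterations to reach relative accuracy $2^{-\mathrm{poly}(n)}$. On a union of at most $2n$ points and intervals, it can need as many to reach relative accuracy $0.01$. The instances have polynomial description length (Theorem 7).
- **Single exchange is exponential.** It can need $2^{\lfloor n/9\rfloor}$ iterations, on $[-1,1]$ or on a set of at most $2n$ points (Theorem 8). The same holds for EPO with one state and costs that are polynomial in a scalar location (Corollary 9).
- **The growth is at most singly exponential.** For Lipschitz functions we give an explicit upper bound, which is $2^{\mathrm{poly}(n)}$ in the regime of our interval instances (Proposition 1).

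Section 2 reviews earlier work. Section 3 describes the algorithms and proves the upper bound. Section 4 constructs the instances, and Section 5 concludes.

## 2. Related Work

The algorithms originate with Remez (1934), and Stiefel (1960) related the single exchange to the simplex method. Linear convergence is classical, with a rate that depends on the function (Cheney, 1966; Powell, 1981). Veidinger (1960) proved local quadratic convergence of the multiple exchange under regularity conditions. Implementations include those of Parks and McClellan (1972) and Pachón and Trefethen (2009). None of these works bounds the iterations polynomially in the degree.

In general SIP, analyses that permit deletion usually rely on curvature. Zhang, Wu and López (2010) assume strict convexity, Zhang et al. (2025) assume a second-order condition, and Bigi and Tomassini (2026) add a proximal term. Flinth, de Gournay and Weiss (2021) prove eventual linear convergence of an exchange method under nondegeneracy conditions.

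Our construction uses three ideas from other lower bounds. Chains in which each variable is bounded by affine functions of its predecessor go back to Klee and Minty (1972); see also Amenta and Ziegler (1999). Friedmann (2009) and Fearnley (2010) make policy iteration count in binary by distracting it with short-sighted improvements, timed by a "deceleration lane". Our timer plays the role of that lane. Widely separated scales are the basic device of tropical constructions such as that of Allamigeon, Benchimol, Gaubert and Joswig (2018).

Those constructions choose their constraint matrices. In polynomial approximation one can choose only the points and the function values. The new work is to build a counter, and a mechanism that delays it, within this restriction.

## 3. Approximation Model and Exchange Methods

Let $X\subset\mathbb R$ be compact and let $f$ be continuous on $X$. The best approximation error $E^\star$ is the value of the linear SIP

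$$
\min_{\deg p\le n,\ h\in\mathbb R} h\qquad\text{s.t.}\qquad \varsigma\,\big(f(x)-p(x)\big)\le h\quad\text{for all }(x,\varsigma)\in X\times\{\pm1\}. \tag{1}
$$

A polynomial has *relative accuracy* $\varepsilon$ if $\|f-p\|_X\le(1+\varepsilon)E^\star$, where $\|\cdot\|_X$ is the maximum norm. All computations are exact.

### 3.1 Algorithm Description

A *reference* is a set of points $x_0<\dots<x_{n+1}$ in $X$. Its *trial pair* $(p,h)$ is the unique pair for which the error $e=f-p$ takes the values $\pm h$ alternately on the reference, with $h\ge0$.

Suppose $h>0$. Read from left to right, the set $\{x\in X:|e(x)|\ge h\}$ splits into maximal blocks on which $e$ has constant sign. We call these blocks *lobes*. When there are exactly $n+2$ lobes, each contains one reference point, and the algorithms proceed as follows.

- **Single exchange.** Find a global maximizer of $|e|$ and substitute it for the reference point of its lobe.
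- **Multiple exchange.** Replace every reference point by a maximizer of $|e|$ over its lobe.

When there are more lobes, implementations differ in how they select an alternating set that contains a global maximizer. In Theorems 7 and 8 there are always exactly $n+2$ lobes and the relevant maximizers are unique, so these choices play no role.

### 3.2 Convergence Analysis

For a reference, put

$$
\omega(x)=\prod_i(x-x_i),\qquad S=\sum_i\frac1{|\omega'(x_i)|},\qquad \lambda_i=\frac1{S\,|\omega'(x_i)|}.
$$

The functional $g\mapsto\sum_i g(x_i)/\omega'(x_i)$ annihilates polynomials of degree at most $n$, and its coefficients alternate in sign. Hence the $\lambda_i$ are the Lagrange multipliers of (1) restricted to the signed reference, and $h\le E^\star$. The next proposition makes the rate in the classical convergence proof explicit.

**Proposition 1.** *Let $f$ be $1$-Lipschitz on $[-1,1]$, and let the initial trial pair have $h_0>0$. Put $\lambda=(h_0/(4n+4))^{n+1}$. Both algorithms reach relative accuracy $\varepsilon\in(0,1)$ within $\lceil\lambda^{-1}\ln(1/(\lambda\varepsilon))\rceil$ iterations.*

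*Proof.* Fix a reference. Let $\ell_i=x_{i+1}-x_i$ and $F_i=\sum_{l\le i}1/\omega'(x_l)$. Integrating $1/\omega$ along the vertical line through the midpoint of $[x_i,x_{i+1}]$ gives

$$
|F_i|\le\frac1{2\pi}\int_{\mathbb R}\frac{dy}{(\ell_i^2/4+y^2)^{(n+2)/2}}\le(2/\ell_i)^{n+1}.
$$

Since also $|F_i|\le S$, we have $\ell_i|F_i|\le2S^{n/(n+1)}$. Summation by parts yields

$$
hS=\Big|\sum_i\frac{f(x_i)}{\omega'(x_i)}\Big|\le\sum_{i=0}^n\ell_i|F_i|\le2(n+1)S^{n/(n+1)}.
$$

Thus $S\le((2n+2)/h)^{n+1}$. As $|\omega'(x_i)|\le2^{n+1}$, every multiplier is at least $\lambda$ whenever $h\ge h_0$.

The error $e_k$ alternates on the next reference. Hence $h_{k+1}$ is the average of $|e_k|$ over that reference, weighted by its multipliers. The reference contains a global maximizer, so $h_{k+1}-h_k\ge\lambda(\|e_k\|-h_k)\ge\lambda(E^\star-h_k)$. It follows that

$$
\|e_k\|-E^\star\le(E^\star-h_k)/\lambda\le(1-\lambda)^kE^\star/\lambda.\qquad\blacksquare
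$$

## 4. Worst-Case Instances

We first build a binary counter from switches. We then represent the switches by interpolation conditions, and finally choose $f$ so that the algorithms flip them in the required order.

### 4.1 A Counter Made of Switches

Consider a chain of $D$ switches. Switch $j$ receives a signal $v_{j-1}$ and outputs $v_j$, with $v_0=0$. It applies the identity when *off* and a given affine map when *on*. It also has a type $\tau_j\in\{\pm1\}$.

A *state* $b$ specifies which switches are on. Let $v_j'$ be the output that switch $j$ would produce from the same input in its other position. Its *gain* is

$$
g_j(b)=\tau_j(v_j'-v_j),
$$

and it is *improving* if $g_j(b)>0$.

Fix $m\ge2$. Put $c_i=4^{i-m-1}/m$, put $\delta_i=1/m$ for $i<m$, and put $\delta_m=1$. The chain is

$$
G_1,A_1,B_1,\ \dots,\ G_m,A_m,B_m,\ L_1,\dots,L_{m+2}.
$$

We call $G_i$ a *gate*, the triple $(G_i,A_i,B_i)$ *block $i$*, and the last $m+2$ switches the *timer*. For input $s$, the switches behave as follows.

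| Switch | Type | Output when on | Prefers on if | Prefers off if |
|---|---|---|---|---|
| $G_i$ | $-1$ | $c_i$ | $s>c_i$ | $s<c_i$ |
| $A_i$ | $+1$ | $2c_i+8(s/c_i-1)$ | $s\ge c_i$ | $s\le c_i/2$ |
| $B_i$ | $-1$ | $s+\delta_i(s+2)$ | $s<-2$ | $s>-2$ |
| $L_r$ | $-1$ | $1+\frac1{r+1}$ | $s>1+\frac1{r+1}$ | $s<1+\frac1{r+1}$ |

Block $i$ *holds 1* if all its switches are off. It *holds 0* if $G_i$ and $A_i$ are on and $B_i$ is off. A block holding 1 passes its input unchanged, and a block holding 0 outputs $2c_i$. Thus, if all earlier blocks hold digits, the input to block $i$ lies in $[0,c_i/2]$. Block $m$ holds the least significant digit.

The following rule will model the multiple exchange.

**Parallel rule.** Flip all improving switches, with one exception. A gate $G_i$ that is on is flipped only if every switch flipped in the preceding step had index at least $d_i:=4m+1-i$. This is the index of $L_{m+1-i}$.

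**Lemma 2.** *From a suitable state with no gate on, the parallel rule takes at least $2^{m+1}$ steps and ends in a state with no improving switch. Along this trajectory:*

1. *No gain is zero, and timer gains have modulus at most $10$.*
2. *In every state but the last, some timer switch has gain at least $1/2$.*
3. *Every gate that is on is improving. Either it was flipped in the preceding step, or all switches flipped in that step come after it.*

*Proof.* For $\mathbf u\in\{0,1\}^m$, let $S(\mathbf u,r)$ be the state in which the blocks hold $\mathbf u$, the switches $L_1,\dots,L_r$ are off, and the rest of the timer is on. The timer receives a signal in $[0,1/4]$. Since the timer constants decrease, the improving switches are exactly the gates of the zero digits and, if it exists, $L_{r+1}$.

Let $i$ be the position of the last zero of $\mathbf u$, and put $r^*=m+1-i$. Suppose $S(\mathbf u,0)$ was reached by a step that flipped a switch in some block. The timer then advances one switch per step, and all gates wait until $S(\mathbf u,r^*)$ is reached. Three further steps follow.

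*First step.* The switches $G_i$ and $L_{r^*+1}$ flip, while earlier gates still wait. Now $A_i$ is on with input in $[0,c_i/2]$, so its output lies in $[-8,-3]$. This signal passes through all later blocks. Apart from the earlier gates that are on, the improving switches are $A_i$, $B_i,\dots,B_m$ and $L_{r^*+2}$.

*Second step.* These switches flip, giving a state $S^+(\mathbf u)$. In blocks $i,\dots,m$, only the $B$ switches are on, and each multiplies $s+2$ by $1+\delta_j$. The input to $B_i$ lies in $[0,1/4]$. Hence all signals from the output of $B_i$ to the input of the timer are at least $2/m>c_m$. The timer receives a signal in $[2,11]$, because $2\le\prod_{j\ge i}(1+\delta_j)\le 2e$. Apart from the earlier gates that are on, the improving switches are $B_i,\dots,B_m$, all $G_j$ and $A_j$ with $j>i$, and $L_1,\dots,L_{r^*+2}$.

*Third step.* These switches flip, giving $S(\mathbf u+1,0)$.

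Start from $S^+(01\cdots1)$. The counter runs from $10\cdots0$ to $11\cdots1$, after which the timer runs to its end. This takes at least $1+4(2^{m-1}-1)+(m+2)\ge2^{m+1}$ steps. The three assertions follow from the listed signal ranges and flips. $\blacksquare$

For the single exchange, we remove the timer and use a second rule.

**Serial rule.** Flip the last improving switch that is not a gate in the on position. If there is none, flip the last improving gate.

**Lemma 3.** *From the state holding $0\cdots0$, the serial rule takes at least $2^m$ steps and ends in a state with no improving switch. No gain along the trajectory is zero.*

*Proof.* Suppose the blocks hold $\mathbf u$, with last zero at $i$. First $G_i$ turns off. Next $B_m,\dots,B_i$ turn on in this order. Each of these flips lowers signals that are already at most $-3$, so it creates no new improving switch. Then $A_i$ turns off, and the blocks are as in $S^+(\mathbf u)$.

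For $j=m,\dots,i+1$, the rule now turns $B_j$ off, $A_j$ on and $G_j$ on. The input to $B_j$ stays positive. Once $G_j$ is on, its output is constant, so the only improving switches from $G_j$ onward are gates that are on. Finally $B_i$ turns off, and the blocks hold $\mathbf u+1$.

Each increment takes at least four steps, and every input encountered lies in one of the ranges in the table. $\blacksquare$

### 4.2 Representing Switches by Interpolation

Let $n\ge36$. In the *parallel case*, take $m=\lfloor n/12\rfloor-1$ and $D=4m+2$. In the *serial case*, take $m=\lfloor n/9\rfloor$ and $D=3m$. In both cases $3D\le n$. From now on, "state" means a state on the trajectory of Lemma 2 or Lemma 3.

Call a positive number *moderate* if it and its reciprocal are at most $2^{n^C}$ for an absolute constant $C$. Every gain is a nonzero rational of polynomial bit length, so its modulus is moderate.

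We will choose four small powers of two, $\alpha_0$, $1/R$, $t$ and $\theta$, in this order. The constants in $O(\cdot)$ and $\asymp$ are moderate and uniform over states. They may depend on parameters already fixed, but not on the one being chosen. Each parameter only has to be smaller than a moderate number, so all four can be taken moderate.

Each position of switch $j$ applies a map $s\mapsto\alpha s+\beta$ with $\alpha\ge0$, and its two positions have different slopes. Represent this position by the *site*

$$
z=-\tau_jR^j/\alpha_z,\qquad\text{where }\alpha_z=\max(\alpha,\alpha_0),
$$

and put $\beta_z=\beta$. A state selects one site of each switch. For large $R$, later switches have sites of larger modulus, and the sites and the origin are pairwise at distance at least $1$.

Let $\nu_j$ be the number of earlier switches of the same type as $j$. These are the switches whose sites lie between the origin and the sites of $j$. For a site $z$ of switch $j$, define

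$$
M_z=|z|^{j-1}R^{-j(j+1)/2},\qquad N_z(Q)=(-1)^{\nu_j}Q(z)/M_z .
$$

Let $Q_b$ be the polynomial of degree less than $D$ with $N_z(Q_b)=\tau_j\beta_z$ at all sites selected by $b$. Put

$$
\tilde g_z(b)=\tau_j\beta_z-N_z(Q_b),
$$

which is zero at selected sites.

**Lemma 4.** *For small $\alpha_0$ and then large $R$, the following hold.*

1. *If $z$ is the unselected site of switch $j$, then $|\tilde g_z(b)-g_j(b)|\le|g_j(b)|/100$.*
2. *Let $b,b'$ be consecutive states, let $d$ be the smallest index flipped between them, and put $\Delta=Q_{b'}-Q_b$. If $z$ is the selected site of a switch $j<d$, then $|\Delta'(z)|\asymp M_zR^{-d}$.*

*Proof.* Write a polynomial of degree less than $D$ as

$$
Q(x)=\sum_{l=1}^D\tau_1\cdots\tau_l\;v_l\,x^{l-1}R^{-l(l+1)/2}.
$$

The ratio of the coefficient of $v_l$ to that of $v_{l-1}$ is $\tau_lx/R^l$. At a site $z$ of switch $j$, this ratio is $-1/\alpha_z$ for $l=j$. It is $O(1/R)$ for $l>j$, and its reciprocal is $O(1/R)$ for $l<j$. Moreover,

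$$
(-1)^{\nu_j}=\prod_{l<j}(-\tau_l\tau_j)=\tau_1\cdots\tau_{j-1}\operatorname{sign}(z)^{j-1}.
$$

Therefore

$$
N_z(Q)=\tau_j(v_j-\alpha_zv_{j-1})+O(\|v\|_\infty/R).
$$

The equations defining $Q_b$ are thus a perturbation, of size $\alpha_0+O(1/R)$, of the signal equations $v_j-\alpha v_{j-1}=\beta$. The signal equations have a unit lower bidiagonal matrix whose inverse has moderate norm. Since the gains have moderate modulus, assertion 1 follows.

For assertion 2, let $z_1,\dots,z_D$ be the sites selected by $b'$, and put $\omega(x)=\prod_l(x-z_l)$. If switch $l$ was not flipped, then $\Delta(z_l)=0$. Otherwise $|\Delta(z_l)|=M_{z_l}|\tilde g_{z_l}(b)|\asymp M_{z_l}$. Since $|z_l-z_k|\asymp R^{\max(k,l)}$ for $k\ne l$,

$$
|\omega'(z_l)|\asymp R^{\,l(l-1)+\sum_{k>l}k}\asymp M_{z_l}R^{D(D+1)/2}.
$$

Lagrange interpolation gives

$$
\Delta'(z_j)=\sum_{l\text{ flipped}}\frac{\Delta(z_l)\,\omega'(z_j)}{\omega'(z_l)\,(z_j-z_l)}.
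$$

The term with index $l$ has modulus $\asymp M_{z_j}R^{-l}$. For large $R$, the term $l=d$ dominates the sum. $\blacksquare$

Assertion 2 supplies something the chain itself lacks. A later flip slightly changes the slope at an earlier site, by an amount that reveals the index of the flip. The gates will use this to read the timer.

### 4.3 The Target Function

**Weights.** Fix a moderate power of two $w_0\le1$, independent of $R$, with $w_0|g_j(b)|\le1/10$ for all gains. Assign a weight $w_z$ to each site $z$ of switch $j$.

- *Parallel case.* Timer sites have weight $1/25$. The off site of $G_i$ has weight $t^6R^{1-2d_i}$. All other sites have weight $w_0$. The on sites of the gates are called *soft*.
- *Serial case.* The off sites of the gates have weight $w_0R^{j-2D}$. All other sites have weight $w_0R^{j-D}$. No site is soft.

We now fix $R$. We require it to exceed twice the ratio of the moduli of any two gains.

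In the parallel case we need one more condition. In the setting of Lemma 4(2), suppose that $z$ is the on site of $G_i$, and let $z'$ be its off site. Put

$$
\Gamma=\tfrac12\big(w_0|\Delta'(z)|/M_z\big)^2\asymp R^{-2d}.
$$

We have $\tilde g_{z'}(b')\asymp1$. Hence, for large $R$,

$$
\frac{\Gamma}{R^{1-2d_i}\,\tilde g_{z'}(b')}\ \text{ is at least }2\text{ if }d<d_i,\ \text{ and at most }\tfrac12\text{ if }d\ge d_i. \tag{2}
$$

From here on, implied constants may depend on $R$.

**Guards.** Problem (1) is unweighted, so we produce the weights with additional points that never leave the reference. Place $n-3D$ *extra guards* at $R^{D+1}+1,R^{D+1}+2,\dots$. Let $\Omega_0$ be the monic polynomial whose roots are the origin, the $2D$ sites and the extra guards.

Next to each site $z$, on the side facing away from the other site of its switch, place a *guard* at distance

$$
\frac{t\,w_z}{M_z\,|\Omega_0'(z)|}.
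$$

Let $\Omega$ be the monic polynomial whose roots are the origin and all $n-D$ guards. Then

$$
W_z:=M_z|\Omega(z)|/t=w_z(1+O(t)).
$$

**Domain and signs.** Put $I_z=[z-t^4,z+t^4]$ if $z$ is soft, and $I_z=\{z\}$ otherwise. The domain $X$ is the union of the following $n+2$ *groups*:

- the singletons $\{0\}$ and $\{t^{10}\}$;
- each guard, as a singleton;
- the set $I_z\cup I_{z'}$ for each switch, where $z,z'$ are its sites.

For small $t$, the groups have disjoint convex hulls. Let $\sigma:X\to\{\pm1\}$ be constant on each group and alternate from group to group, with $\sigma(0)=\operatorname{sign}\Omega'(0)$.

Move away from the pair $\{0,t^{10}\}$ in either direction. Initially, the sign of $\Omega$ agrees with the value of $\sigma$ on the next group. Passing a guard reverses both signs, while passing a switch reverses only $\sigma$. Hence $\sigma(z)\operatorname{sign}\Omega(z)=(-1)^{\nu_j}$ at the sites of switch $j$, which gives

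$$
\sigma(z)\,\Omega(z)Q(z)/t=W_zN_z(Q). \tag{3}
$$

**Values.** Put $f=\sigma$ at $0$, at $t^{10}$ and at the guards. For each site $z$ of switch $j$, put

$$
\sigma(x)f(x)=1+W_z\tau_j\beta_z-\frac{(x-z)^2}{2t^6},\qquad x\in I_z .
$$

All these data are rationals of polynomial bit length. The set $X$ has $n+D+2\le2n$ components.

A reference has *type $b$* if it consists of $0$, $t^{10}$, all guards, and one point of $I_z$ for each site $z$ selected by $b$. For its trial pair $(p,h)$, define the *excess*

$$
\phi=\sigma\cdot(f-p)-h .
$$

For a polynomial, $\|\cdot\|$ denotes the sum of the moduli of its coefficients. Up to moderate factors, this bounds its values and first two derivatives on the convex hull of $X$.

**Lemma 5.** *For small $t$, every reference of type $b$ satisfies*

$$
h=1+O(t^9),\qquad \|p-\Omega Q_b/t\|=O(t),
$$

*and, for every site $z$,*

$$
\phi(x)=w_z\big(\tilde g_z(b)+O(t)\big)\qquad\text{for }x\in I_z. \tag{4}
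$$

*The excess vanishes on the reference, and $\sigma\cdot(f-p)>0$ on $X$. In particular, there are exactly $n+2$ lobes, one in each group.*

*Proof.* Define $(p,h)$ by $\sigma\cdot(f-p)=h$ on the reference. We will see that $h>0$, so this is the trial pair. Put $\xi=|h-1|$. Divide with remainder to write

$$
p=\Omega Q/t+q,\qquad \deg Q<D,\quad \deg q<\deg\Omega.
$$

At the roots of $\Omega$ we have $q=\sigma(1-h)$. These roots are at distance at least $1/2$ from each other, so interpolation gives $\|q\|=O(\xi)$.

Let $x\in I_z$ be a reference point. If $z$ is not soft, then (3) gives $N_z(Q)=\tau_j\beta_z+O(\xi/W_z)$, where $1/W_z=O(t^{-6})$. If $z$ is soft, then

$$
|\Omega(z)|\asymp t,\qquad \Omega(x)=\Omega(z)(1+O(t^3)),\qquad f(x)=f(z)+O(t^2). \tag{5}
$$

In both cases $Q(x)=Q_b(x)+O(t^2+\xi t^{-6})$. Interpolating at these $D$ points gives

$$
\|Q-Q_b\|=O(t^2+\xi t^{-6}).
$$

The equations at $0$ and $t^{10}$ now yield

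$$
2\xi=|p(t^{10})-p(0)|=O(t^{10}\|p\|)=O(t^9+\xi t^3).
$$

Thus $\xi=O(t^9)$, $\|q\|=O(t^9)$ and $\|Q-Q_b\|=O(t^2)$. This proves the first two estimates.

To obtain (4), substitute these bounds into (3), use (5) at soft sites, and note that $t^9=O(w_zt^3)$. Finally, $w_z|\tilde g_z(b)|\le0.41$ at every site. Hence $\sigma\cdot(f-p)=h+\phi>0$. $\blacksquare$

The next lemma passes from $X$ to an interval.

**Lemma 6.** *For small $\theta$, the function $f_\theta=\sigma+\theta(f-\sigma)$ has a continuous extension to the convex hull of $X$, using $O(n)$ linear pieces, with the following property. For every reference of type $b$, the error has exactly $n+1$ zeros and $n+2$ lobes. Its maximizers in each lobe and its global maximizers are the same as for $f$ on $X$. Its norm is $1-\theta+\theta\|f-p\|_X$.*

*Proof.* The trial pair for $f_\theta$ is $(\theta p,\,1-\theta+\theta h)$, and its excess on $X$ is $\theta\phi$.

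Extend $f_\theta$ linearly between consecutive groups. Across the gap inside a switch group, use two linear pieces that meet at the midpoint with value $\sigma/2$. Choose $\theta$ so that $|f_\theta-\sigma|\le1/8$ on $X$. Require also that, on the convex hull, $|\theta p|\le1/8$ and $|\theta p'|$ is less than the modulus of every slope just introduced. By Lemma 5, one moderate $\theta$ serves for all the references.

The error is then strictly monotone on each new piece. It has one zero between consecutive groups and no others. On each gap, its modulus decreases from both ends toward that zero or toward the midpoint. The assertions follow. $\blacksquare$

### 4.4 Lower Bounds

**Theorem 7 (multiple exchange).** *There is an absolute constant $C$ such that, for every $n\ge36$, there are instances and initial references of the following two kinds. All their data are rational, of bit length at most $n^C$.*

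1. *The domain is a union of at most $2n$ points and closed intervals, and $f$ is quadratic on each interval. The first $2^{\lfloor n/12\rfloor}$ trial polynomials of the multiple exchange algorithm all have error greater than $1.01\,E^\star$.*
2. *The domain is $[-1,1]$, and $f$ is continuous and piecewise quadratic with $O(n)$ pieces. The first $2^{\lfloor n/12\rfloor}$ trial polynomials all have error greater than $(1+2^{-n^C})E^\star$.*

*Proof.* Use the parallel case, with trajectory $b_0,b_1,\dots$. Start from the reference of type $b_0$, which is unique because no gate is on. We show by induction that the $k$-th reference has type $b_k$, and that each of its points in a soft interval is a critical point of $\phi_{k-1}$.

Since $\|p_k\|=O(1/t)$, on a soft interval $I_z$ we have

$$
\phi_k'(x)=-t^{-6}(x-z)+O(1/t),\qquad \phi_k''(x)=-t^{-6}(1+O(t^5)). \tag{6}
$$

At the endpoints, the first term of $\phi_k'$ has modulus $t^{-2}$ and dominates. Thus $\phi_k$ has a unique maximizer on $I_z$, which is an interior critical point. This preserves the second part of the induction hypothesis.

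Singleton groups keep their reference points. Consider a switch whose selected site is not soft. The excess is zero there, and by (4) the excess at its other site has the sign of its gain. Hence the switch flips exactly when it is improving.

It remains to consider a gate $G_i$ that is on. Let $z$ be its on site, $z'$ its off site, and $x\in I_z$ its reference point. By (4),

$$
\phi_k(z')=t^6R^{1-2d_i}\big(\tilde g_{z'}(b_k)+O(t)\big). \tag{7}
$$

Since $\phi_k(x)=0$, equation (6) gives

$$
\max_{I_z}\phi_k=\tfrac12t^6\,\phi_k'(x)^2\,(1+O(t)). \tag{8}
$$

Put $\Delta=Q_{b_k}-Q_{b_{k-1}}$. By induction $\phi_{k-1}'(x)=0$, so Lemma 5 gives

$$
|\phi_k'(x)|=|(p_k-p_{k-1})'(x)|=\frac{|\Omega'(z)\Delta(z)+\Omega(z)\Delta'(z)|}{t}+O(t).
$$

By Lemma 2(3), there are two cases.

*The gate was flipped in the preceding step.* Then $|\Delta(z)|\asymp1$, $|\Omega'(z)|\asymp1$ and $\Omega(z)=O(t)$. Thus $|\phi_k'(x)|\asymp1/t$, and (8) is of order $t^4$. This exceeds (7), so the gate stays on, as the parallel rule requires.

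*The smallest index $d$ flipped in the preceding step comes after the gate.* Then $\Delta(z)=0$. Since $|\Omega(z)|/t=W_z/M_z$, the quantity (8) equals $t^6\Gamma(1+O(t))$. By (2) and (7), the gate stays on if $d<d_i$ and turns off if $d\ge d_i$. This is again the parallel rule, and the induction is complete.

In the final state no gate is on and the excess is nonpositive everywhere, so $E^\star=1+O(t^9)$. In every earlier state, Lemma 2(2), Lemma 4(1) and (4) give

$$
\|f-p_k\|_X\ge1+\frac{0.99}{2\cdot25}-O(t)>1.01\,E^\star .
$$

There are at least $2^{m+1}=2^{\lfloor n/12\rfloor}$ such states, which proves part 1.

By Lemma 6, the algorithm visits the same references for the extension of $f_\theta$. The gaps between the errors and the optimal error are multiplied by $\theta$, and the optimal error stays below $2$. An affine change of variable to $[-1,1]$ proves part 2. $\blacksquare$

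**Theorem 8 (single exchange).** *There is an absolute constant $C$ such that, for every $n\ge36$, there is an instance on at most $2n$ points, with an initial reference, for which the first $2^{\lfloor n/9\rfloor}$ trial polynomials of the single exchange algorithm all have error greater than $(1+2^{-n^C})E^\star$. The same holds for a continuous piecewise linear function on $[-1,1]$ with $O(n)$ pieces. All data are rational, of bit length at most $n^C$.*

*Proof.* Use the serial case, in which $X$ is finite, and start from the reference of type $b_0$. By (4), the points of positive excess are the unselected sites of the improving switches. Their weights are $w_0$ times distinct powers of $R$. By the choice of $R$, the one with the largest weight is the unique global maximizer. The weights are ordered as the serial rule prescribes, so the algorithm follows the trajectory of Lemma 3.

The final state gives $E^\star=1+O(t^9)$. In each earlier state, the largest excess is at least a moderate number independent of $t$. This proves the claim on $X$, and Lemma 6 transfers it to an interval. $\blacksquare$

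Since $h$ increases strictly, no reference is visited twice. The worst case of the single exchange on at most $2n$ points is therefore $2^{\Theta(n)}$ iterations.

Both algorithms are invariant under scaling of $f$. Multiplying by a moderate number makes our interval instances $1$-Lipschitz, with $h_0\ge2^{-\mathrm{poly}(n)}$. Together with Proposition 1, this shows that the worst case in this regime is $2^{n^{\Theta(1)}}$ for both algorithms.

### 4.5 Implications for Safe RL and for Implementations

A semi-infinite safe RL problem maximizes the expected discounted reward subject to $J_{c_y}(\pi)\le u_y$ for all $y\in Y$. Here $J_{c_y}(\pi)$ is the expected discounted sum of the cost $c_y$ under the policy $\pi$.

**Corollary 9.** *For $n\ge36$, there is such a problem with one state, $n+3$ actions and $Y=[-1,1]\times\{\pm1\}$, with the following properties. Rewards and costs lie in $[-1,1]$, and $c_{(x,\varsigma)}(a)$ is a polynomial in $x$ of degree at most $n$. From a suitable working set, EPO with the most violated index takes at least $2^{\lfloor n/9\rfloor}$ iterations at a tolerance $\eta=2^{-\mathrm{poly}(n)}$. Every subproblem encountered has a unique optimal stationary policy.*

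*Proof.* Take the interval instance of Theorem 8. Let $(p_a,h_a)$, for $a=1,\dots,n+3$, be the vertices of a simplex of moderate size whose interior contains all trial pairs of the run. Take discount factor $1/2$ and put

$$
r(a)=-h_a,\qquad c_{(x,\varsigma)}(a)=-\varsigma p_a(x)-h_a,\qquad u_{(x,\varsigma)}=-2\varsigma f(x).
$$

Stationary policies correspond bijectively to points of the simplex, and the problem becomes (1) restricted to it.

On a signed reference, the trial pair is the unique optimum and has positive multipliers $\lambda_i$. After the most violated constraint is added, the next trial pair satisfies the outgoing constraint strictly, because flipping a single switch reverses the sign of its gain. That pair is therefore the unique optimum of the enlarged subproblem, and EPO deletes exactly the outgoing constraint.

Finally, scale $r$, $c$ and $u$ by a common moderate factor. The largest violation stays above a moderate number until the run ends. $\blacksquare$

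The Lagrangian of these subproblems is constant, so the corollary is consistent with the bound of Zhang et al. (2025). It shows that polynomial costs and nondegenerate subproblems do not make the exchange rule a polynomial-time method.

**Remark 10 (other versions).** Some versions of the multiple exchange maximize $|e|$ between zeros of $e$. By Lemma 6, they follow the trajectory of Theorem 7(2). Others move each reference point uphill to a local extremum and then insert the global one. On the interval instance of Theorem 8, every reference point is already a strict local extremum, so these versions reduce to the single exchange.

**Remark 11 (smooth functions).** Trial pairs depend continuously on $f$ and on the reference, and the maximizers used in our runs are unique. The iteration bounds on $[-1,1]$ therefore persist throughout a uniform neighborhood of $f$. In particular, they hold for some analytic functions.

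**Remark 12 (prescribed starting points).** Suppose an implementation of the multiple exchange resolves a surplus of lobes by keeping the $n+2$ highest whenever these alternate. Then the iteration bound on $[-1,1]$ holds from any prescribed reference, such as the Chebyshev points.

To see this, place the instance in a subinterval of length $\Omega(1/n)$ that avoids the prescribed points. Take $\theta$ so small that $|\theta p_k|\le1/8$ on all of $[-1,1]$. Outside the subinterval, let the target be $\theta p_0+\psi$. Here $\psi$ falls steeply to zero at the two ends of the subinterval, is otherwise bounded by $1/4$, and equals $\pm1/4$ alternately at the prescribed points. The first trial polynomial is then $\theta p_0$, and the next reference is that of our run. From then on, the added part of the domain creates no new lobe or maximizer.

## 5. Conclusion

Both Remez algorithms can take exponentially many iterations in the degree, on inputs of polynomial description length. The exchange rule is therefore not a polynomial-time method even in the setting for which it was invented. In the multiple exchange example, a reference point keeps making tiny moves along a smooth peak, because each move offers a slightly larger error than the exchange that would make real progress.

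Our instances have strongly clustered points and assume exact arithmetic, so they do not conflict with the speed observed in practice. Two questions remain open. We do not know whether constant relative accuracy can require exponentially many iterations on a full interval. We also do not know whether the multiple exchange on a finite set is polynomial in the number of points, since our delay mechanism visits exponentially many points of the soft intervals.

## References

- X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2018.
- N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemp. Math.* 223, 1999.
- G. Bigi and R. Tomassini. Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization. arXiv:2611.03920, 2026.
- E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.
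- J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.
- A. Flinth, F. de Gournay and P. Weiss. On the linear convergence rates of exchange and continuous methods for total variation minimization. *Math. Program.*, 2021.
- O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*, 2009.
- V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.
- R. Pachón and L. N. Trefethen. Barycentric-Remez algorithms for best polynomial approximation in the chebfun system. *BIT*, 2009.
- T. W. Parks and J. H. McClellan. Chebyshev approximation for nonrecursive digital filters with linear phase. *IEEE Trans. Circuit Theory*, 1972.
- M. J. D. Powell. *Approximation Theory and Methods*. Cambridge University Press, 1981.
- E. Remez. Sur le calcul effectif des polynômes d'approximation de Tchebichef. *C. R. Acad. Sci. Paris* 199, 1934.
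- E. Stiefel. Note on Jordan elimination, linear programming and Tchebycheff approximation. *Numer. Math.* 2, 1960.
- L. Veidinger. On the numerical determination of the best approximations in the Chebyshev sense. *Numer. Math.* 2, 1960.
- J. Zhang, Y. Yang, H. Wang, L. Zhang and S. E. Li. Exchange policy optimization algorithm for semi-infinite safe reinforcement learning. arXiv:2511.04147, 2025.
- L. Zhang, S.-Y. Wu and M. A. López. A new exchange method for convex semi-infinite programming. *SIAM J. Optim.*, 2010.
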